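# Distance of the Correlated Wishart Model from the Invariant One-Matrix Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral averages in the correlated Wishart model can be rewritten as invariant matrix integrals, but the integrands are complex and depend on the observable. We ask how well a single one-matrix model with a positive weight can reproduce all such averages. Let the matrices be large, with aspect ratio bounded away from zero and one, and let the empirical eigenvalues be bounded away from zero and infinity. In the real, complex and quaternion cases, we prove that the total variation distance from the joint eigenvalue law to every one-matrix model of the same symmetry class is at least a constant times the variance of the empirical eigenvalues. The potential is arbitrary, and gaps, cusps and outliers are allowed. In the real and complex cases this order is attained, up to a stretched exponentially small term, if the empirical eigenvalues lie in a sufficiently short interval of fixed length. An example shows that a small variance cannot replace the last hypothesis.

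---

Correlations among $p$ time series of length $n$ are commonly judged against a Gaussian model with a prescribed correlation matrix. The model data form a $p\times n$ matrix $W$ with real, complex or quaternion entries, labeled by $\beta=1,2,4$. The spectrum of $S=WW^\dagger/n$ depends on the prescribed matrix only through its eigenvalues $\Lambda=\mathrm{diag}(\Lambda_1,\dots,\Lambda_p)$, called the empirical eigenvalues. They enter through a group integral, which is the main obstacle to calculations in the real case.

Wirtz, Kieburg and Guhr [1] avoid this integral in two ways. They turn each invariant observable into an invariant matrix integral with a complex integrand. They also argue that the extreme eigenvalues behave as in the uncorrelated ensemble when

$$\Lambda_k=\bar\Lambda+p^{-\alpha}\Lambda_k^{(1)},\qquad \Lambda^{(1)}_k=O(1),\qquad \alpha>2/3. \tag{1}$$

They motivate this ansatz by a decay condition on the variance $\mathrm{Var}_s(\Lambda)=p^{-1}\sum_k(\Lambda_k-\bar\Lambda)^2$, where $\bar\Lambda$ is the mean. The strongest common improvement would be one invariant ensemble, with a positive weight, that reproduces all spectral observables at once.

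We determine how far this improvement can go. First, we bound the error of every one-matrix model from below. Second, we construct a model that attains the bound for weak correlations. Third, we show that a small variance alone does not suffice.

Let $W$ have density proportional to $\exp(-\frac\beta2\mathrm{tr}\,\Lambda^{-1}WW^\dagger)$, where tr is the real part of the trace. Let $P$ be the law of the eigenvalues $X=(x_1,\dots,x_p)$ of $S$. A one-matrix model has the eigenvalue density

$$Q_w(X)\propto|\Delta(X)|^\beta\prod_iw(x_i),$$

where $\Delta$ is the Vandermonde determinant. We allow every measurable $w\ge0$ for which $Q_w$ can be normalized, with any dependence on $n$, $p$ and $\Lambda$. The best uniform error over all spectral events is

$$d(\Lambda)=\inf_w\|P-Q_w\|_{\rm TV}.$$

Fix $c_0>0$ and consider the assumption

$$c_0\le p/n\le1-c_0,\qquad c_0\le\Lambda_k\le1/c_0 . \tag{2}$$

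**Theorem 1.** *Let $\beta\in\{1,2,4\}$. There are $c>0$ and $n_0$, depending only on $c_0$, such that (2) and $n\ge n_0$ imply*

$$d(\Lambda)\ge c\,\mathrm{Var}_s(\Lambda).$$

**Theorem 2.** *Let $\beta\in\{1,2\}$. There are $\varepsilon_0,c>0$ and $n_0$, depending only on $c_0$, such that (2), $n\ge n_0$ and $\max\Lambda_k-\min\Lambda_k\le\varepsilon_0$ imply*

$$d(\Lambda)\le c^{-1}\mathrm{Var}_s(\Lambda)+e^{-n^c}.$$

**Theorem 3.** *Let $\beta\in\{1,2,4\}$ and $p/n\to\gamma^2\in(0,1)$. Take $1/\Lambda_{1,2}=\frac13\pm n^{-1/2}$ and $\Lambda_k=1$ for $k\ge3$. Then $\mathrm{Var}_s(\Lambda)=O(1/p)$, but $\liminf d(\Lambda)>0$.*

Suppose that the $\Lambda^{(1)}_k$ in (1) have a variance of order one and that (2) holds. For $\beta=1,2$ the distance then has the exact order $p^{-2\alpha}$ for every $\alpha>0$. At $\alpha=0$ it stays bounded away from zero. The weight has to be adapted to $\Lambda$, since for $\alpha<1/2$ the first two spectral moments already separate $P$ from the uncorrelated ensemble, cf. [2].

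Local statistics do not detect this obstruction. The Tracy–Widom law holds at regular edges of the correlated model [3–6], as it does for regular one-matrix models [7]. For a fixed regular potential, a qualitative mismatch can be found by comparing the central limit theorems of [8] and [9]. That comparison does not cover rough or $n$-dependent weights, and it gives no rate.

The closest earlier work we know is that of Figalli and Guionnet [10], which extends [11]. For $\beta=1,2$ and small coupling, they expand the group integral up to a factor $1+O(1/p)$ and obtain a model with a mean-field interaction. They do not bound its distance from the one-matrix models, and an error $O(1/p)$ exceeds $\mathrm{Var}_s(\Lambda)$ throughout the range (1). Our proofs do not expand the group integral.

We now fix the notation. Throughout, $n$ is large. The constants $c>0$ and those implied by $\lesssim$ and $\asymp$ depend only on $c_0$. Put

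$$B=\Lambda^{-1}=\mathrm{diag}(b_k),\qquad\bar b=p^{-1}\mathrm{tr}B,\qquad A=B-\bar b,\qquad v=p^{-1}\mathrm{tr}A^2 .$$

By (2), $v\asymp\mathrm{Var}_s(\Lambda)$. Write $S=UXU^\dagger$, and let $A_{ij}$ denote the entries of $U^\dagger AU$. With $\nu=(n-p+1-2/\beta)/n$, the joint density is

$$P(X)\propto|\Delta(X)|^\beta\prod_i\big(x_i^\nu e^{-\bar bx_i}\big)^{\beta n/2}e^{\phi(X)},\qquad e^{\phi(X)}=\int e^{-\frac{\beta n}2\sum_ix_iA_{ii}}\,dU. \tag{3}$$

We write $\langle\cdot\rangle$ for the conditional expectation given $X$, and $a_i=\langle A_{ii}\rangle$. Standard bounds on Gaussian matrices give a compact interval $I\subset(0,\infty)$ that contains the spectrum with probability at least $1-e^{-cn}$. They also bound every fixed moment of $\|S\|$ and $\|S^{-1}\|$.

We need three tools. The first is a Ward identity. If $g$ is a real polynomial in $U^\dagger AU$, then

$$\langle g_{ii}-g_{jj}\rangle=-n(x_i-x_j)\,\mathrm{Re}\langle g_{ij}A_{ji}\rangle. \tag{4}$$

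To prove it, let $q$ be one of the $\beta$ basic units of the number field. Rotate $U$ by the generator with entries $q$ and $-\bar q$ at $(i,j)$ and $(j,i)$. The Haar integral of $\mathrm{Re}(\bar qg_{ij})\exp(-\frac{\beta n}2\sum_k x_kA_{kk})$ does not change. Differentiating and summing over $q$ gives (4).

The second tool is Gaussian concentration, together with the Poincaré inequality. For a function $f(S)$ we have, in the eigenbasis of $S$,

$$|\nabla_Wf|^2=\frac2n\sum_{i,j}(x_i+x_j)|(\nabla f)_{ij}|^2,\qquad\mathrm{Var}f\lesssim E|\nabla_Wf|^2. \tag{5}$$

Fix a compact interval $I'\subset(0,\infty)$ with $I$ in its interior. A *test function* is a smooth real $\psi$ supported in $I'$ with $|\psi'|\le1$. Its divided difference is denoted by $\psi[x,y]$, with $\psi[x,x]=\psi'(x)$. The observable

$$Y_\psi=\mathrm{tr}\,A\psi(S)=\sum_i\psi(x_i)A_{ii}$$

has gradient $\psi[x_i,x_j]A_{ij}$, so $|\nabla_WY_\psi|^2\lesssim v$. Hence $Y_\psi-EY_\psi$ is sub-Gaussian with variance parameter $\lesssim v$. By Jensen's inequality, so is $Y_\psi-\langle Y_\psi\rangle$.

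The third tool is Johansson's change of variables [8], $x_i\mapsto x_i+t\psi(x_i)/n$ with $|t|\le1$. The logarithm of the resulting density ratio, including the Jacobian, is

$$\begin{aligned}\ell_t={}&\beta\sum_{i<j}\log\Big(1+\frac{t\psi[x_i,x_j]}n\Big)+\sum_i\log\Big(1+\frac{t\psi'(x_i)}n\Big)\\&+\frac\beta2\sum_i\Big[n\nu\log\Big(1+\frac{t\psi(x_i)}{nx_i}\Big)-t\bar b\psi(x_i)\Big]+\log\big\langle e^{-\beta tY_\psi/2}\big\rangle .\end{aligned}$$

It satisfies $Ee^{\ell_t}=1$. The first derivative at $t=0$ gives $E\ell_0'=0$, which is the Stein–Haff identity [12],

$$E\sum_i\psi(x_i)a_i=E\Big[\frac1n\sum_{i\ne j}\psi[x_i,x_j]+\frac2{\beta n}\sum_i\psi'(x_i)+\sum_i\psi(x_i)\Big(\frac\nu{x_i}-\bar b\Big)\Big]. \tag{6}$$

The second derivative gives $E\ell_0''=-E(\ell_0')^2\le0$, and therefore

$$E\,\mathrm{Var}(Y_\psi|X)\lesssim\|\psi\|_\infty^2+\frac1{n^2}E\sum_{i,j}\psi[x_i,x_j]^2. \tag{7}$$

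Using $\log(1+s)\ge s-s^2$ for $|s|\le1/2$, and Jensen's inequality in the last term of $\ell_t$, we also get $-E\ell_t\lesssim t^2$. Pinsker's inequality then yields

$$P(e^{\ell_t}<1/2)\lesssim|t|. \tag{8}$$

We turn to Theorem 1. For a kernel $K$ define

$$\mathcal C[K]=E\sum_{i,j}\Gamma_{ij}K(x_i,x_j),\qquad\Gamma_{ij}=\mathrm{Cov}(A_{ii},A_{jj}|X)=\Big(\frac2{\beta n}\Big)^2\partial_i\partial_j\phi .$$

In particular, $\mathcal C[\psi\otimes\psi]=E\,\mathrm{Var}(Y_\psi|X)$. The proof rests on three estimates. The group integral creates an interaction of strength at least $v$:

$$-\mathcal C[(x-y)^2]\gtrsim v. \tag{9}$$

Closeness to a one-matrix model suppresses the interaction between separate regions. If the test functions $\psi_1,\psi_2$ have disjoint supports and $0<t\le1$, then

$$|\mathcal C[\psi_1\otimes\psi_2]|\lesssim d(\Lambda)/t^2+v\sqrt t . \tag{10}$$

Finally, the interaction cannot concentrate at short distances. For every $\delta>0$ there is $\eta>0$ such that, for $n\ge n(\delta,c_0)$,

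$$\mathcal C[\psi\otimes\psi]\lesssim\delta v\quad\text{for all test functions with }|\psi|\le\eta. \tag{11}$$

Here $\eta$ depends only on $\delta$ and $c_0$.

To prove (9), take $g=U^\dagger AU$ in (4), multiply by $x_i-x_j$, and sum over $i$ and $j$. This shows that

$$T=\|[S,A]\|_{\rm HS}^2+\frac{2p}n\mathrm{tr}\,AS$$

satisfies $\langle T\rangle=0$. Its gradient has Hilbert–Schmidt norm $\lesssim(1+\|S\|)\sqrt{pv}$, so (5) gives $ET^2\lesssim v$.

If $f(S)$ is a homogeneous polynomial of degree $k$, rescaling $B$ shows that $\mathrm{Cov}(\mathrm{tr}BS,f)=\frac{2k}{\beta n}Ef$. Since $ET=0$, it follows that

$$E[T\,\mathrm{tr}BS]=\frac2{\beta n}E\|[S,A]\|^2_{\rm HS}=\frac2{\beta n^2}\sum_{k,l}(b_k-b_l)^2\Lambda_k\Lambda_l\gtrsim v.$$

Because $\langle T\rangle=0$, we may replace $\mathrm{tr}BS$ on the left by $\mathrm{tr}AS-\langle\mathrm{tr}AS\rangle$. The Cauchy–Schwarz inequality now gives $E\,\mathrm{Var}(\mathrm{tr}AS|X)\gtrsim v$. The rows of $\Gamma$ sum to zero, since $\sum_jA_{jj}=0$. Thus $\sum_{i,j}\Gamma_{ij}(x_i-x_j)^2=-2\,\mathrm{Var}(\mathrm{tr}AS|X)$, and (9) follows.

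To prove (10), we use a cross ratio in which the unknown weight cancels. Fix $w$ and put $R=Q_w/P$. Let $X_0=X$, and let $X_1,X_2,X_3$ be its images under the changes of variables generated by $t\psi_1$, $t\psi_2$ and $t(\psi_1+\psi_2)$. The supports are disjoint, so $X_0$ and $X_3$ together contain the same points as $X_1$ and $X_2$. With $Z_a=-\frac\beta2(Y_{\psi_a}-\langle Y_{\psi_a}\rangle)$, Eq. (3) gives

$$R(X_1)R(X_2)=R(X_0)R(X_3)\,\Xi,\qquad\Xi=\frac{\langle e^{tZ_1+tZ_2}\rangle}{\langle e^{tZ_1}\rangle\langle e^{tZ_2}\rangle}. \tag{12}$$

Let $\mathcal G$ be the event that all three density ratios $e^{\ell_t}$ are at least $1/2$ and that $\langle e^{t|Z_1|+t|Z_2|}\rangle\le2$. By (8) and Markov's inequality, $P(\mathcal G^c)\lesssim t$. On $\mathcal G$ the three averages in $\Xi$ lie in $[1,2]$, and so

$$|\mathrm{Cov}(e^{tZ_1},e^{tZ_2}|X)|\le4|\Xi-1|\lesssim\sum_{a=0}^3|R(X_a)-1|.$$

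The last inequality follows from (12) if all four terms are at most $1/2$, and from $|\Xi-1|\le1$ otherwise. Changing variables back gives

$$E\big[|R(X_a)-1|;\mathcal G\big]\le2E|R-1|\le4\|P-Q_w\|_{\rm TV}.$$

The sub-Gaussian bounds give

$$E\big|\mathrm{Cov}(e^{tZ_1},e^{tZ_2}|X)-t^2\langle Z_1Z_2\rangle\big|\lesssim t^3v,\qquad E\big[|\langle Z_1Z_2\rangle|;\mathcal G^c\big]\lesssim v\sqrt t .$$

Since $E\langle Z_1Z_2\rangle=\frac{\beta^2}4\mathcal C[\psi_1\otimes\psi_2]$, taking the infimum over $w$ proves (10).

For (11) we distinguish two cases, separated by a small constant $v_0=v_0(\delta,c_0)$ that is fixed in the second case.

Suppose first that $v\ge v_0$. Order the eigenvalues increasingly. The density vanishes on the boundary of the ordered chamber, so $E\sum_ii\,\partial_i\log P=0$. Using $\nu>0$ and $\bar b+a_i\lesssim1$, we obtain

$$E\sum_{i<j}\frac{j-i}{x_j-x_i}\lesssim n^3.$$

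If $|\psi|\le\eta$, then $\psi[x_i,x_j]^2\le\min(1,2\eta/|x_i-x_j|)$. We use the first bound for $|i-j|\le n\sqrt\eta$ and the second otherwise. The right side of (7) is then $\lesssim\sqrt\eta+1/n$. This is at most $\delta v_0$ for small $\eta$ and large $n$.

Suppose now that $v\le v_0$. Put $k(x)=\eta^2/(x^2+\eta^2)$, and let $h$ be a smooth function supported in $I'$. Subtracting $\sum_i\int_0^{x_i}\psi'h$ from $Y_\psi$ does not change its conditional variance. Since $(x+y)\psi[x,y]^2\lesssim k(x-y)+\eta^2$, Eq. (5) gives

$$\mathcal C[\psi\otimes\psi]\lesssim\eta^2v+\frac Dn,\qquad D=E\sum_{i,j}k(x_i-x_j)\,|A_{ij}-\delta_{ij}h(x_i)|^2. \tag{13}$$

We can evaluate $D$ exactly. Let $G_X(z)=n^{-1}\sum_j(z-x_j)^{-1}$. By (4),

$$\sum_{i,j}k(x_i-x_j)\langle|A_{ij}|^2\rangle=\mathrm{tr}A^2+2\sum_ia_i\,\mathrm{Re}\,G_X(x_i+\mathrm i\eta).$$

The inverse Wishart mean $ES^{-1}=B/\nu$ gives $\mathrm{tr}A^2=\nu E\sum_ia_i/x_i$. Together with $\sum_ia_i=0$, this yields

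$$D=E\sum_ia_i\big(h_X(x_i)-h(x_i)\big)+E\sum_ih(x_i)\big(h(x_i)-a_i\big), \tag{14}$$

where $h_X(x)=\nu/x+2\,\mathrm{Re}\,G_X(x+\mathrm i\eta)-\bar b$. Up to the shift by $\bar b$, this is a smoothed form of the shrinkage function of [13]. Averaging (4) over $j$ also gives

$$\sum_i|a_i|\le\frac np\|S\|\,\mathrm{tr}A^2=nv\|S\|. \tag{15}$$

To choose $h$, consider the Marchenko–Pastur law of the uncorrelated ensemble $B=\bar b$, normalized to mass $p/n$. Let $I_0$ be its support and $G_0$ its Stieltjes transform, which is continuous up to the real axis. The function

$$h_0(x)=(1-p/n)/x+2\,\mathrm{Re}\,G_0(x)-\bar b$$

vanishes on $I_0$. Choose $\kappa$ so that $|h_0|\le\delta$ within distance $3\kappa$ of $I_0$. Choose $\eta\le\sqrt\delta$ so that $|G_0(x+\mathrm i\eta)-G_0(x)|\le\delta$ for all real $x$. Let $h$ be $h_0$ times a smooth cutoff with values in $[0,1]$. The cutoff is zero within $2\kappa$ of $I_0$, and one at all points of $I$ farther than $3\kappa$ from $I_0$. Then

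$$|h-h_0|\le\delta\ \text{ on }I,\qquad h(h-h_0)\le0.$$

In the remainder of this case, $o(1)$ denotes a quantity that can be made arbitrarily small, at fixed $\delta$, by decreasing $v_0$ and increasing $n$. Outside an event of exponentially small probability, the spectrum lies in $I$ and has two further properties.

- Its empirical measure is within $o(1)$ of the Marchenko–Pastur law in the bounded Lipschitz metric. This follows from the Hoffman–Wielandt inequality, by comparison with the uncorrelated matrix.
- At most $O_\delta(nv)$ eigenvalues are farther than $\kappa$ from $I_0$. We call them outliers. To see the bound, delete the $O_\delta(nv)$ rows of $W$ with $|b_k-\bar b|>c\kappa$. The remaining spectrum lies within $\kappa$ of $I_0$, and interlacing applies.

On this event $|h_X(x_i)-h(x_i)|\le3\delta+o(1)$. By (15) and the moment bounds on $\|S^{\pm1}\|$, the first term in (14) is $\lesssim\delta nv$. If $v<n^{-2}$, there are no outliers on this event. The same bound then holds with $h=0$, and the second term in (14) is absent.

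If $v\ge n^{-2}$, apply (6) to $h$, which is allowed by linearity. In the double sum, pairs of outliers contribute $O_\delta(nv^2)$, and pairs without an outlier contribute zero. The mixed pairs contribute $2\sum_ih(x_i)(G_0(x_i)+o(1))$. The term with $h'$ is $O_\delta(v)$, and the exceptional event is negligible compared with $nv$. Hence

$$E\sum_ih(x_i)a_i=E\sum_ih(x_i)h_0(x_i)+o(1)\,nv.$$

Since $h(h-h_0)\le0$, the second term in (14) is at most $o(1)\,nv$. Thus $D\lesssim\delta nv$ once $v_0$ is small enough, and (13) applies. Taking the smaller of the two values of $\eta$ proves (11).

It remains to combine (9)–(11) by a Whitney decomposition. Let $\chi$ be smooth, equal to one on $I$, and supported in the interior of $I'$. Let $\theta$ be smooth, equal to one on $[-1,1]$, and supported in $[-2,2]$. For $\eta\le\eta_0=|I'|$ put

$$K_\eta(x,y)=\chi(x)\chi(y)(x-y)^2\,\theta\big((x-y)/\eta\big).$$

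The random sums defining $\mathcal C[K_{\eta_0}]$ and $\mathcal C[(x-y)^2]$ agree when the spectrum lies in $I$. Both have $L^2$ norm $\lesssim v$, by the sub-Gaussian bounds and the fourth moment of the Gaussian quadratic form $\mathrm{tr}AS$. Therefore (9) also holds for $K_{\eta_0}$.

We claim that $K_\eta$ is a linear combination, with total absolute weight $\lesssim1$, of products $\psi_1\otimes\psi_2$ of test functions bounded by $\eta$. We also claim that $K_{2\eta}-K_\eta$ has such a representation with disjointly supported factors.

Put $s=\eta/10$. Take a smooth partition of unity $\omega(x/s-k)$, $k\in\mathbb Z$, with $\omega$ supported in $[-1,1]$. In the two variables it cuts either kernel into pieces indexed by $(k,k+m)$ with $|m|\le42$. For $K_{2\eta}-K_\eta$ only $|m|\ge8$ occurs.

In the variables $x/s-k$ and $y/s-k-m$, each piece is $\eta^2$ times a function with uniformly bounded derivatives. Expand it in a real Fourier series on $[-2,2]^2$. Multiply each mode by a cutoff that is supported in $[-2,2]$ and equals one on $[-1,1]$. The piece becomes

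$$\eta^2\sum_{a,b\ge1}(ab)^{-3}c_{kmab}\,e_a(x/s-k)\,e_b(y/s-k-m),$$

with $|c_{kmab}|\lesssim1$, $|e_a|\le1$ and $|e_a'|\lesssim a$.

Fix $m,a,b$ and a residue class of $k$ modulo 100. The sum over this class is $(ab)^{-3}$ times the average, over independent signs $\epsilon_k$, of the product of

$$\eta\sum_k\epsilon_kc_{kmab}\,e_a(x/s-k)\qquad\text{and}\qquad\eta\sum_k\epsilon_k\,e_b(y/s-k-m).$$

Multiply both factors by a fixed cutoff that is supported in $I'$ and equals one on the support of $\chi$. After division by constant multiples of $a$ and $b$, they are test functions bounded by $\eta$. Their supports are disjoint when $8\le|m|\le42$. Since $\sum(ab)^{-2}<\infty$, both claims follow.

Now take $\eta=2^{-N}\eta_0$ small enough for (11), and write $K_{\eta_0}$ as $K_\eta$ plus $N$ dyadic differences. We apply (11) and the Cauchy–Schwarz inequality to $K_\eta$, and (10) to each difference. The result is

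$$v\lesssim\delta v+N\big(d(\Lambda)/t^2+v\sqrt t\big).$$

Choose $\delta$ small, which fixes $N$, and then choose $t$ small. We obtain $v\lesssim d(\Lambda)$, which proves Theorem 1. ∎

We next construct the model of Theorem 2. Here $\|A\|\lesssim\varepsilon_0$. Let $L=\max I'$. The first step is the bound

$$0\le\nabla^2\phi\lesssim nv\qquad\text{on }[0,L]^p. \tag{16}$$

The integral in (3) may be taken over $SO(p)$ or $SU(p)$, whose Ricci curvature is $\gtrsim n$. The Hessian of the exponent has norm $\lesssim n\varepsilon_0$. For small $\varepsilon_0$, the Bakry–Émery criterion [14] therefore gives a Poincaré inequality for $\langle\cdot\rangle$ with constant $\lesssim1/n$. This is the usual source of concentration at small coupling, cf. [10]. It implies

$$\sum_{i,j}\Gamma_{ij}u_iu_j\lesssim\frac1n\sum_{i,j}(u_i-u_j)^2\langle|A_{ij}|^2\rangle\lesssim\frac1n\sum_iu_i^2m_i,\qquad m_i=\langle(U^\dagger A^2U)_{ii}\rangle.$$

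Take $g=U^\dagger A^2U$ in (4) and average over $j$. The Cauchy–Schwarz inequality gives $|m_i-v|\lesssim\|A\|m_i$. Thus $m_i\le2v$, and (16) follows.

We also use eigenvalue rigidity [5, Theorem 3.12]. Suppose that $\beta=1,2$ and that the deformed Marchenko–Pastur law has one regular component with two regular edges. Let $\xi_i$ be its quantiles. Then, for all $\epsilon,r>0$ and large $n$, with probability at least $1-n^{-r}$ the ordered eigenvalues satisfy

$$|x_i-\xi_i|\le n^{\epsilon-2/3}\min(i,p+1-i)^{-1/3}\quad\text{for all }i.$$

These hypotheses hold uniformly for small $\varepsilon_0$. Indeed, the support is the image of the curve $n^{-1}\sum_k\Lambda_k^2/|\tau-\Lambda_k|^2=1$ under the map $\tau\mapsto\tau+n^{-1}\sum_k\Lambda_k\tau/(\tau-\Lambda_k)$. This curve is a small analytic perturbation of a circle and stays away from all $\Lambda_k$. Hence the support is one interval $[x_-,x_+]$, and the density is comparable to $\sqrt{(x_+-x)(x-x_-)}$. Fixing $\epsilon=1/100$, we conclude that

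$$E|X-\xi|^2\le n^{2\epsilon-1}. \tag{17}$$

Let $P'$ be $P$ conditioned on the chamber $0<x_1<\dots<x_p<L$. For a function $f$ with $|f''|\lesssim nv$, to be chosen below, put

$$F=\phi-\sum_if(x_i),\qquad Q\propto P'e^{-F}.$$

By (3), $Q$ is a one-matrix model. By (16), for small $\varepsilon_0$, the Hessians $\mathcal H$ of both $-\log P'$ and $-\log Q$ satisfy

$$u\cdot\mathcal Hu\gtrsim n|u|^2+\sum_{i<j}\frac{(u_i-u_j)^2}{(x_i-x_j)^2}. \tag{18}$$

We recall the standard consequences of convexity [15]. Let $\mu$ be a probability density on a convex set with $-\nabla^2\log\mu\ge\mathsf K^{-1}$, where $\mathsf K$ is a constant positive matrix. Then

$$\mathrm{Var}_\mu g\le E_\mu\nabla g\cdot\mathsf K\nabla g,\qquad\mathrm{Ent}(\mu'|\mu)\le\tfrac12E_{\mu'}\nabla\log\tfrac{\mu'}\mu\cdot\mathsf K\nabla\log\tfrac{\mu'}\mu . \tag{19}$$

Moreover, the quadratic Wasserstein distance satisfies $W_2(\mu',\mu)^2\le2\|\mathsf K\|\,\mathrm{Ent}(\mu'|\mu)$, and 1-Lipschitz functions are sub-Gaussian with variance parameter $\|\mathsf K\|$.

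In particular, the convex subset $\Omega=\{|X-\xi|\le n^{2\epsilon-1/2}\}$ of the chamber has $P(\Omega^c)\le e^{-n^c}$. Let $P''$ and $Q''$ be the two laws conditioned on $\Omega$, and let $E''$ be the expectation under $P''$.

As in [7], the second term of (18) improves the convexity at short scales. Write $x=x_-+\frac12(x_+-x_-)(1-\cos\vartheta)$, and divide $0\le\vartheta\le\pi$ into $2^m$ equal parts. We use the levels $0\le m\le M$, where $2^M\asymp n^{1/20}$. The $k$th interval from the nearer edge has length $\asymp k4^{-m}$ and contains $\asymp nk^28^{-m}$ quantiles. Let $\Pi_m$ average a vector over each of the corresponding blocks of indices.

On $\Omega$, the eigenvalues of a block span at most a constant times the length of its interval. Hence (18) gives $\mathcal H\gtrsim n2^m(1-\Pi_m)$ for each $m$. Averaging these inequalities with weights $2^{-m/4}$, we find

$$\mathcal H\ge\mathsf K^{-1}:=cn\Big[1+\sum_{m=0}^M2^{3m/4}(1-\Pi_m)\Big]\qquad\text{on }\Omega.$$

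The projections are nested and have ranks $2^m$. For $\mathsf K_1=\mathsf K\Pi_M$ and $\mathsf K_2=\mathsf K-\mathsf K_1$ it follows that

$$\|\mathsf K\|\lesssim\frac1n,\qquad\mathrm{tr}\,\mathsf K_1^2\lesssim\frac1{n^2},\qquad\mathrm{tr}\,\mathsf K_1\lesssim\frac{2^{M/4}}n,\qquad\|\mathsf K_2\|\lesssim\frac{2^{-3M/4}}n. \tag{20}$$

We choose $f'=g_0+g_1$ as follows. The function $g_0$ interpolates linearly between the values $g_0(\xi_i)=\partial_i\phi(\xi)$ and is constant beyond the extreme quantiles. By (16) and the symmetry of $\phi$, its Lipschitz constant is $\lesssim nv$. The vector with components $\partial_i\phi(X)-g_0(x_i)$ therefore has norm $\lesssim nv|X-\xi|$. Its mean $e$ under $P''$ satisfies $|e|\lesssim vn^{1/2+\epsilon}$.

The function $g_1$ is a sum of tent functions, one on each interval of level $M$. Their heights are fixed by $\Pi_M(g_1(\xi_i))_i=\Pi_Me$. A fixed fraction of the quantiles of each interval lies in its middle half. Consequently $|(g_1(\xi_i))_i|\lesssim|e|$, and the Lipschitz constant of $g_1$ is $\lesssim4^M(8^M/n)^{1/2}|e|\lesssim vn^{1/4}$. With this choice $|f''|\lesssim nv$, as required, and

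$$|\nabla F|\lesssim nv|X-\xi|+vn^{1/2+\epsilon},\qquad|\Pi_ME''\nabla F|\lesssim v,\qquad\|\nabla^2F\|\lesssim nv. \tag{21}$$

On the whole chamber, (17)–(19) now give $W_2(P',Q)^2\lesssim n^{-2}E_{P'}|\nabla F|^2\lesssim n^{2\epsilon-1}$. Thus $E_Q|X-\xi|\lesssim n^{\epsilon-1/2}$, and concentration yields $Q(\Omega^c)\le e^{-n^c}$.

On $\Omega$ we apply the entropy inequality in (19) to $Q''$. We then apply the variance inequality for $P''$ to the components of $\mathsf K_1^{1/2}\nabla F$. With $H=\nabla^2F$, Eqs. (20) and (21) give

$$\begin{aligned}2\,\mathrm{Ent}(P''|Q'')&\le\|\mathsf K_2\|\,E''|\nabla F|^2+\|\mathsf K\|\,|\Pi_ME''\nabla F|^2+E''\mathrm{tr}(\mathsf K_1H\mathsf KH)\\&\lesssim v^2n^{2\epsilon}2^{-3M/4}+v^2/n+n^2v^2\big(\mathrm{tr}\,\mathsf K_1^2+\|\mathsf K_2\|\,\mathrm{tr}\,\mathsf K_1\big)\lesssim v^2 .\end{aligned}$$

Pinsker's inequality gives $\|P''-Q''\|_{\rm TV}\lesssim v$. Adding the two probabilities of $\Omega^c$ proves Theorem 2. ∎

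Finally, we consider the example of Theorem 3. Let $Z$ consist of the first two rows of $\Lambda^{-1/2}W$, and let $S'$ be the contribution of the other rows to $W^\dagger W/n$. A number $x>\|S'\|$ is an eigenvalue of $S$ exactly when

$$\mathrm{diag}(b_1,b_2)-n^{-1}Z(x-S')^{-1}Z^\dagger \tag{22}$$

is singular. We analyze this condition in the usual way [16].

Let $m$ be the Stieltjes transform of the Marchenko–Pastur law of $S'$. At the upper edge it tends to $1/(1+\gamma)>1/3$. Hence the solution $x_*$ of $m(x_*)=1/3$ stays a positive distance above that edge. Put $x=x_*+s/\sqrt n$. By the central limit theorem for quadratic forms, $\sqrt n$ times (22) converges in law, locally uniformly in $s$, to

$$\mathrm{diag}(1,-1)+\sigma^2s-\sigma\mathsf G .$$

Here $\sigma^2=\lim|m'(x_*)|$, and $\mathsf G$ is a $2\times2$ matrix from the Gaussian ensemble of index $\beta$. The two largest eigenvalues, rescaled to $s<s'$, thus have a limiting density proportional to

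$$|s'-s|^\beta e^{-\beta\sigma^2(s^2+s'^2)/4}\,\Theta(s'-s),\qquad\Theta(u)=\int e^{\frac\beta2u(|U_{11}|^2-|U_{12}|^2)}dU.$$

The integral is over the $2\times2$ group, and $\Theta$ is strictly log-convex.

Let $\mathcal E$ be the following event for the other $p-2$ eigenvalues. They all lie below $x_*-c$, and for $x$ near $x_*$ the sum $\sum_j(x-x_j)^{-1}$ is within $n^{1/4}$ of its deterministic Marchenko–Pastur value. Interlacing with $S'$ gives $P(\mathcal E)\to1$. Fix disjoint compact intervals $J_1<J_2<J_3<J_4$ of positive length. For any eigenvalue law define

$$M_{ab}=E\big[|s'-s|^{-\beta};\ s\in J_a,\ s'\in J_b,\ \mathcal E\big],\qquad a\in\{1,2\},\ b\in\{3,4\}.$$

These are averages of uniformly bounded observables. Under $P$, strict log-convexity shows that $M_{13}M_{24}-M_{14}M_{23}$ has a strictly negative limit.

On $\mathcal E$ and for bounded $s$, the product $\prod_j(x-x_j)/(x_*-x_j)$ equals a deterministic function of $x$ times $1+O(n^{-1/4})$. Under any $Q_w$ we therefore have $M_{ab}=r_ar_b(1+O(n^{-1/4}))$ for some $r_1,\dots,r_4\ge0$. The same determinant is then $O(n^{-1/4})$, uniformly in $w$. This proves Theorem 3. ∎

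To summarize, under assumption (2) the variance of the empirical eigenvalues is a lower bound, up to a constant, for the error of every one-matrix model in all three symmetry classes. For weakly correlated real and complex matrices, a suitable weight attains this order up to a stretched exponentially small term. For these matrices the reduction to an invariant ensemble extends from the extreme eigenvalues at $\alpha>2/3$ to all spectral events at every $\alpha>0$, and it fails at $\alpha=0$. We have not determined the optimal constant. The restriction to $\beta=1,2$ in Theorem 2 comes from the rigidity theorem that we quote.
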